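# A Square-Root Law for the Attainable Gradient Norm in Smooth Strongly Convex Optimization with Bounded Errors and Polynomially Many Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how small the gradient of a smooth, strongly convex function of $d$ variables can be made when every gradient evaluation contains an arbitrary error of norm at most $\epsilon_g$. The number of evaluations is required to be polynomial in $d$ and in the logarithm of the condition number $\kappa$. We describe a randomized proximal method that attains gradient norm $O(\epsilon_g\sqrt d\,\log 2d)$ with high probability, for every $\kappa$. After a standard initialization it uses $O(d\log^2(2d\kappa))$ gradient evaluations and no function values. We then show that no polynomial method, deterministic or randomized, can guarantee less than $\Omega(\epsilon_g\sqrt{d/\log d})$, and that guaranteeing a constant multiple of $\epsilon_g$ takes $2^{\Omega(d)}$ evaluations. These lower bounds use worst-case errors and problems with $\log\kappa$ polynomial in $d$. They assume that function values, if available, may have errors of size $\epsilon_g^2/m$, where $m$ is the strong convexity parameter.

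## 1. Introduction

Quasi-Newton and cutting-plane methods are attractive because they adapt to the geometry of an ill-conditioned problem. When gradients contain errors, one would like to keep this advantage and still drive the gradient down to the level of the errors. In this paper we show that the two goals conflict, and we determine the best compromise up to logarithmic factors.

Our starting point is the noise-tolerant BFGS method of Shi, Xie, Byrd and Nocedal [18], which builds on [23]. On strongly convex functions it converges linearly to a neighborhood defined by a bound on the true gradient norm. Both the rate and the size of that neighborhood deteriorate with the conditioning of the problem. This raises a question that does not depend on a particular update: what is the smallest such neighborhood that any method can reach at a cost nearly insensitive to conditioning?

As in [18], we consider the problem
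$$\min_{x\in\mathbb R^d}\ \phi(x), \tag{1.1}$$
where $\phi$ is $m$-strongly convex with an $M$-Lipschitz gradient, and we write $\kappa=M/m$. An *evaluation* at $x$ returns
$$f(x)=\phi(x)+\epsilon(x),\qquad g(x)=\nabla\phi(x)+e(x), \tag{1.2}$$
where $|\epsilon(x)|\le\epsilon_f$ and $\|e(x)\|\le\epsilon_g$. The errors are otherwise arbitrary, and $\|\cdot\|$ is the Euclidean norm.

A method is given $m,M,\epsilon_f,\epsilon_g$ and a starting point $\bar x$. It may use random bits, and we count only its evaluations. We call it *polynomial* if their number is bounded by a fixed polynomial in $d$, $\log\kappa$ and $\log(2+\|g(\bar x)\|/\epsilon_g)$.

No method can guarantee a gradient norm below $\epsilon_g$ from gradients alone, since a constant error cannot be detected. The gradient method with steplength $1/M$ comes close to this limit. Each step decreases $\phi$ by at least $(\|\nabla\phi\|^2-\epsilon_g^2)/(2M)$, so the method eventually observes $\|g\|\le3\epsilon_g$, and then $\|\nabla\phi\|\le4\epsilon_g$. Its cost, however, grows linearly with $\kappa$. Cutting-plane methods are polynomial and find a point within $2\epsilon_g/m$ of the solution, but the gradient norm at such a point may be as large as $2\kappa\epsilon_g$.

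Most of the literature on bounded gradient errors measures accuracy by function values. This includes work on gradient and accelerated methods [4, 5, 17], and on cutting-plane methods and finite-precision oracles [3, 7, 10, 14]. Relative errors are studied in [20, 21]. For exact or unbiased stochastic gradients, small gradients can be obtained by solving a sequence of increasingly regularized problems [1, 6, 11]. We borrow this idea, but under (1.2) each of the roughly $\log\kappa$ subproblems adds a new error. Superpolynomial lower bounds for convex optimization with erroneous oracles appear in [15, 19]. Those results concern the optimality gap and draw their hardness from errors in function values. We are not aware of an earlier result that identifies how the gradient norm attainable by polynomial methods depends on the dimension.

This paper makes the following contributions for the problem class just described.

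i) We propose a randomized polynomial method whose output satisfies $\|\nabla\phi(x)\|=O(\epsilon_g\sqrt d\,\log 2d)$ with probability at least $1-e^{-30d}$. The bound does not depend on $\kappa$ or $\epsilon_f$ (Theorem 3.8).

ii) We show that if $\epsilon_f\ge\epsilon_g^2/m$, then every polynomial method is left with gradient norm $\Omega(\epsilon_g\sqrt{d/\log d})$ on some problem with $\log\kappa=O(d\log^2d)$. Thus the accuracy in i) is optimal in the worst case, within a factor $O(\log^{3/2}d)$.

iii) Under the same condition on $\epsilon_f$, we show that guaranteeing $\|\nabla\phi(x)\|\le C\epsilon_g$ takes $2^{\Omega(d/C^2)}$ evaluations on some problems with $\log\kappa=O(d^3)$ (Theorem 4.4 and Corollary 4.5). This applies to every quasi-Newton method, whatever its update, line search or lengthening rule.

The paper has five sections. Section 2 describes the algorithm and section 3 analyzes it. Section 4 establishes the lower bound, and section 5 contains final remarks.

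## 2. The Algorithm

The method is an inexact proximal point iteration [16] with rapidly decreasing steplengths. Its parameters are
$$J=20+\lceil3\log_2d\rceil,\quad K=2^J,\quad \delta=5\epsilon_g\sqrt J,\quad N=\Big\lceil\frac{\log_2\kappa}{J}\Big\rceil,\quad t_j=\frac{K^{-j}}{m}. \tag{2.1}$$

All evaluations take place in a standard cutting-plane procedure, $\mathrm{Locate}(\psi,\mu,z)$, which is given in Lemma 3.3. Here $\psi$ is the sum of $\phi$ and a known convex quadratic, so $\nabla\psi$ is observed with error at most $\epsilon_g$. The number $\mu$ is a strong convexity parameter of $\psi$, and $z$ is a starting point. The procedure returns a point within $2\epsilon_g/\mu$ of the minimizer of $\psi$.

One call to this procedure determines a proximal step with parameter $t$ only to within $2\epsilon_gt$. Algorithm 2.1 improves this resolution by the factor $K$, at the price of a slightly larger error in the proximal equation.

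> **Algorithm 2.1.** Refined proximal step, $\mathrm{Prox}(z,t)$
>
> 1. Let $\psi(x)=\phi(x)+\|x-z\|^2/(2t)$ and compute $z_0=\mathrm{Locate}(\psi,1/t,z)$.
> 2. For $k=1,\dots,J$, set $s_k=2^{-k}t$ and compute
> $$z_k=\mathrm{Locate}\big(\psi+\|\cdot-z_{k-1}\|^2/(2s_k),\ 1/s_k,\ z_{k-1}\big).$$
> 3. Return $z_J$.

Each stage of the main method computes two consecutive steps, from $x_j$ to $x'$ and from $x'$ to $x''$. It then checks the condition
$$\|x_j-2x'+x''\|>5\delta t_j. \tag{2.2}$$

> **Algorithm 2.2.** Randomized noise-tolerant proximal method
>
> 1. Compute $x_0=\mathrm{Locate}(\phi,m,\bar x)$.
> 2. For $j=0,\dots,N-1$:
>    - Compute $x'=\mathrm{Prox}(x_j,t_j)$ and $x''=\mathrm{Prox}(x',t_j)$.
>    - If (2.2) holds, set $x_{j+1}=x''$.
>    - Otherwise toss a fair coin, and set $x_{j+1}=x'$ or $x_{j+1}=x''$ accordingly.
> 3. Return $x_N$.

### 2.1. Motivation of Condition (2.2) and of the Random Choice

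An inexact proximal step increases the squared gradient norm by at most the square of its error. The steplength has to decrease from $1/m$ to $1/M$, so summing these increases gives a bound that grows with $\log\kappa$. The purpose of the selection rule is to ensure that only $O(d\log 2d)$ of them persist.

The vectors $(x_j-x')/t_j$ and $(x'-x'')/t_j$ estimate two successive gradients. Condition (2.2) says that their difference is too large to be explained by errors. In this respect it is an analogue of the noise control condition of [18]. When it holds, the second step removes whatever the first step added to the gradient norm.

When (2.2) fails, we consider the set of moderate-sized gradients that occur near the current iterate. Since the steplengths decrease rapidly, all later iterates stay very close to whichever of $x'$ and $x''$ is chosen. By monotonicity, the gradients near these two points lie essentially on opposite sides of a hyperplane. There are two cases.

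- If the set of gradients is wide in the direction $x'-x''$, then the coin discards a fixed fraction of its volume with probability at least $1/2$. Only $O(d\log 2d)$ such reductions are possible.
- If the set is thin in that direction, then the gradient norm at both points is close to its value after the last reduction, however many stages have elapsed.

*Remark 1.* The volume of the gradient image is the Monge–Ampère measure, and the splitting just described is a quantitative form of its additivity [9]. The alternative between a loss of volume and a thin direction, and the device of enlarging a set by a small ball, have been used in online problems [2, 12].

## 3. Convergence Analysis

We work under the assumptions of [18].

**Assumption 3.1.** The function $\phi$ is $m$-strongly convex and $\nabla\phi$ is $M$-Lipschitz continuous, where $0<m\le M$.

**Assumption 3.2.** There are constants $\epsilon_g>0$ and $\epsilon_f\ge0$ such that $\|g(x)-\nabla\phi(x)\|\le\epsilon_g$ and $|f(x)-\phi(x)|\le\epsilon_f$ for all $x$.

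The first lemma is the center-of-gravity method with an accuracy certificate [7, 13]. We include the proof for completeness. It uses Grünbaum's theorem [8]: a hyperplane through the center of gravity of a convex body leaves at most a fraction $1-1/e$ of the volume on either side.

**Lemma 3.3.** *Let $\psi$ be $\mu$-strongly convex with an $L$-Lipschitz gradient, which is observed with error at most $\epsilon_g$. Starting from $z$, a point within $2\epsilon_g/\mu$ of the minimizer of $\psi$ can be found with*
$$O\Big(d\log\Big[\frac L\mu\Big(2+\frac{\|\nabla\psi(z)\|}{\epsilon_g}\Big)\Big]\Big)$$
*evaluations.*

*Proof.* Let $v$ be the observed gradient at $z$, and set $R=(\|v\|+\epsilon_g)/\mu$. The ball $X$ with center $z$ and radius $R$ contains the minimizer $w^*$. Observed gradients on $X$ have norm at most $2LR+\epsilon_g\le3LR$.

Starting from $X$, repeatedly observe the gradient $v_i$ at the center of gravity $c_i$ of the current body, and keep the part where $v_i^T(w-c_i)\le0$. If $v_i=0$, then $\|c_i-w^*\|\le\epsilon_g/\mu$ and we return $c_i$. Let $\gamma=\epsilon_g^2/(3\mu LR^2)\le1/3$. After $O(d\log(1/\gamma))$ cuts, the remaining volume is less than $\gamma^d\operatorname{vol}X$.

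It follows that for each $w\in X$, some point $\tilde w\in(1-\gamma)w+\gamma X$ has been removed. If it was removed by cut $i$, then
$$v_i^T(c_i-w)\le v_i^T(\tilde w-w)\le3LR\cdot2\gamma R=2\epsilon_g^2/\mu.$$
By the minimax theorem there are weights $\lambda_i\ge0$, summing to one, such that
$$\sum_i\lambda_iv_i^T(c_i-w)\le2\epsilon_g^2/\mu\qquad\text{for all }w\in X.$$
They can be computed without further evaluations.

Take $w=w^*$ and let $r=\sum_i\lambda_i\|c_i-w^*\|$. Strong convexity and Jensen's inequality give $\mu r^2-\epsilon_gr\le2\epsilon_g^2/\mu$, so $r\le2\epsilon_g/\mu$. We return $\sum_i\lambda_ic_i$. ∎

We will use the identity
$$\|u\|^2-\|v\|^2=2p^T(u-v)+\|p-u\|^2-\|p-v\|^2, \tag{3.1}$$
which holds for all vectors $u,v,p$.

**Lemma 3.4.** *Let $\psi$ be convex and differentiable, and let $y^+=y-tp$ with $t>0$. Then $u=\nabla\psi(y)$ and $u^+=\nabla\psi(y^+)$ satisfy*
$$\|u^+\|^2\le\|u\|^2+\|p-u^+\|^2-\|p-u\|^2.$$

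*Proof.* Monotonicity of the gradient gives $p^T(u^+-u)\le0$. Apply (3.1). ∎

The computed iterates may have large gradients until the last stage. We therefore analyze nearby points, which the algorithm does not know.

**Lemma 3.5.** *Let $z^+=\mathrm{Prox}(z,t)$. There is a point $\zeta$, determined by the run of Algorithm 2.1, such that*
$$\|z^+-\zeta\|\le\frac{2\epsilon_gt}{K},\qquad\Big\|\nabla\phi(\zeta)-\frac{z-\zeta}{t}\Big\|\le4\epsilon_g\sqrt J. \tag{3.2}$$

*Proof.* Let $s_0=t$, and let $\zeta_k$ be the exact minimizer of the subproblem that produces $z_k$. Then $\|z_k-\zeta_k\|\le2\epsilon_gs_k$ and $\nabla\psi(\zeta_0)=0$.

For $k\ge1$ we have $\nabla\psi(\zeta_k)=(z_{k-1}-\zeta_k)/s_k$. This differs from $p=(\zeta_{k-1}-\zeta_k)/s_k$ by at most $2\epsilon_gs_{k-1}/s_k=4\epsilon_g$. By Lemma 3.4 and induction,
$$\|\nabla\psi(\zeta_k)\|^2\le16k\epsilon_g^2. \tag{3.3}$$
The point $\zeta=\zeta_J$ therefore satisfies (3.2). ∎

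*Notation.* Let $\xi_0$ be the minimizer of $\phi$. At stage $j$, let $\xi'$ and $\xi''$ be the points that Lemma 3.5 associates with $x'$ and $x''$, and let $\xi_{j+1}$ be the one associated with $x_{j+1}$. Then
$$\|x_j-\xi_j\|\le2\epsilon_gt_j,\qquad 0\le j\le N. \tag{3.4}$$
We measure gradients in units of $\delta$. Put $F=\nabla\phi/\delta$ and $\tau_j=\delta t_j$, and define
$$u_j=F(\xi_j),\quad u'=F(\xi'),\quad u''=F(\xi''),\quad p'=\frac{\xi_j-\xi'}{\tau_j},\quad p=\frac{\xi'-\xi''}{\tau_j}.$$
These quantities are determined before the coin of stage $j$ is tossed.

Since $4\epsilon_g\sqrt J+2\epsilon_g\le\delta$, the bounds (3.2) and (3.4) imply
$$\|p'-u'\|\le1,\qquad\|p-u''\|\le1,\qquad\Big\|\frac{x_j-2x'+x''}{\tau_j}-(u'-u'')\Big\|\le2. \tag{3.5}$$
We have $u_0=0$, and Lemma 3.4 applied to $\phi/\delta$ gives
$$\|u'\|^2\le\|u_j\|^2+1,\qquad\|u''\|^2\le\|u_j\|^2+2. \tag{3.6}$$

We now define the sets of gradients mentioned in section 2.1. Let
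$$\Lambda=15\sqrt{dJ},\qquad\rho=\frac1{16d\Lambda}.$$
From $K\ge2^{20}d^3$ and $J\le24d$ we obtain
$$K\ge80d\Lambda^2. \tag{3.7}$$
With $\mathbb B$ denoting the closed unit ball, let
$$\mathcal D(\xi,\tau)=\operatorname{conv}\{F(x):\ \|x-\xi\|\le5\Lambda\tau,\ \|F(x)\|\le\Lambda\}+\rho\mathbb B.$$
We write $\mathcal D_j=\mathcal D(\xi_j,\tau_j)$. At stage $j$, the two candidates for $\mathcal D_{j+1}$ are $\mathcal D'=\mathcal D(\xi',\tau_{j+1})$ and $\mathcal D''=\mathcal D(\xi'',\tau_{j+1})$.

We say that stage $j$ is *regular* if $\|u_i\|^2\le\Lambda^2-2$ for all $i\le j$. For a regular stage $j$ and an index $a\le j$, the width of $\mathcal D_a$ along the vector $p$ of stage $j$ is
$$W_{a,j}=\max\{p^T(v-\tilde v):\ v,\tilde v\in\mathcal D_a\}.$$

**Lemma 3.6.** *Let stage $j$ be regular and let $a\le j$. Then $\mathcal D'$ and $\mathcal D''$ are contained in $\mathcal D_a$, and they contain $u'+\rho\mathbb B$ and $u''+\rho\mathbb B$, respectively. Moreover, if $W_{a,j}>1$, then*
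$$\min\{\operatorname{vol}\mathcal D',\operatorname{vol}\mathcal D''\}\le\tfrac34\operatorname{vol}\mathcal D_a.$$

*Proof.* By (3.6), $u'$ and $u''$ have norm at most $\Lambda$, which proves the statement about the two balls. By (3.5), $p'$ and $p$ have norm at most $2\Lambda$. Hence $\xi'$ and $\xi''$ are within $4\Lambda\tau_j$ of $\xi_j$. Since $5\Lambda\tau_{j+1}\le\Lambda\tau_j$, both candidate sets lie in $\mathcal D_j$. The earlier stages are also regular, so $\mathcal D_j\subset\mathcal D_a$.

Let $y'$ and $y''$ be within $5\Lambda\tau_{j+1}$ of $\xi'$ and $\xi''$, and suppose that $v'=F(y')$ and $v''=F(y'')$ have norm at most $\Lambda$. By monotonicity,
$$0\le(v''-v')^T(y''-y')\le-\tau_jp^T(v''-v')+2\Lambda\cdot10\Lambda\tau_{j+1}.$$
Using (3.7), we obtain $p^T(v''-v')\le20\Lambda^2/K\le1/(4d)$. This inequality extends to the convex hulls. Adding the balls increases its right-hand side by at most $2\rho\|p\|\le1/(4d)$. Therefore the values of $p^Tv$ on $\mathcal D'\cap\mathcal D''$ lie in an interval of length $1/(2d)$.

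Now suppose that $W=W_{a,j}>1$. Take any section of $\mathcal D_a$ orthogonal to $p$, and let $S$ be its $(d-1)$-dimensional volume. Joining this section to a maximizer and a minimizer of $p^Tv$ over $\mathcal D_a$ produces two cones in $\mathcal D_a$ with disjoint interiors. Their total volume is $SW/(d\|p\|)$, so $S\le d\|p\|\operatorname{vol}(\mathcal D_a)/W$.

Integrating this bound across a slab of thickness $1/(2d\|p\|)$ gives
$$\operatorname{vol}(\mathcal D'\cap\mathcal D'')\le\frac{\operatorname{vol}\mathcal D_a}{2W}\le\tfrac12\operatorname{vol}\mathcal D_a.$$
Consequently $\operatorname{vol}\mathcal D'+\operatorname{vol}\mathcal D''\le\frac32\operatorname{vol}\mathcal D_a$. ∎

The next lemma shows that errors do not accumulate at the remaining stages.

**Lemma 3.7.** *Let stage $j$ be regular and let $a\le j$.*

*(a) If (2.2) holds, then $\|u_{j+1}\|\le\|u_j\|$.*

*(b) If (2.2) fails and $W_{a,j}\le1$, then $\|u_{j+1}\|^2\le\|u_a\|^2+66$.*

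*Proof.* If (2.2) holds, then (3.5) gives $\|u'-u''\|>3$, and hence $\|p-u'\|>2$. By Lemma 3.4 and (3.6),
$$\|u''\|^2\le\|u'\|^2+1-4\le\|u_j\|^2.$$
Since $u_{j+1}=u''$ in this case, (a) follows.

If (2.2) fails, then (3.5) gives $\|u'-u''\|\le7$. Thus $\|p-u_{j+1}\|\le8$ for either outcome of the coin. Both $u_{j+1}$ and $u_a$ belong to $\mathcal D_a$, so $p^T(u_{j+1}-u_a)\le1$. Identity (3.1) now gives $\|u_{j+1}\|^2-\|u_a\|^2\le2+64$. ∎

We can now state the main result of this section.

**Theorem 3.8.** *Suppose that Assumptions 3.1 and 3.2 hold. Algorithm 2.2 uses*
$$O\Big(d\log^2(2d\kappa)+d\log\Big(2+\frac{\|g(\bar x)\|}{\epsilon_g}\Big)\Big)$$
*gradient evaluations and no function values. With probability at least $1-e^{-30d}$, its output satisfies*
$$\|\nabla\phi(x_N)\|\le75\,\big(20+\lceil3\log_2d\rceil\big)\sqrt d\;\epsilon_g. \tag{3.8}$$

*Proof.* We divide the regular stages into epochs. The first epoch has anchor $a=0$. A stage $j$ in an epoch with anchor $a$ ends that epoch if
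$$\operatorname{vol}\mathcal D_{j+1}\le\tfrac34\operatorname{vol}\mathcal D_a.$$
The next epoch then has anchor $j+1$.

Each of these sets contains a ball of radius $\rho$ and lies in $(\Lambda+\rho)\mathbb B$. By (3.7), $(\Lambda+\rho)/\rho=16d\Lambda^2+1\le K$. The number of epochs that end is therefore at most $d\ln K/\ln(4/3)<2.5\,dJ$. In particular, there are at most $E=3dJ$ epochs.

Call a regular stage $j$ *wide* if (2.2) fails and $W_{a,j}>1$, where $a$ is the anchor of its epoch. A wide stage increases $\|u_j\|^2$ by at most $2$, by (3.6). Every other regular stage is covered by Lemma 3.7. Induction within an epoch gives
$$\|u_{j+1}\|^2\le\|u_a\|^2+66+2\,\#\{\text{wide stages among }a,\dots,j\}.$$
Summing over epochs and using $u_0=0$, we find that every regular stage $j$ satisfies
$$\|u_{j+1}\|^2\le66E+2\,\#\{\text{wide stages among }0,\dots,j\}. \tag{3.9}$$

At a wide stage, call the toss *favorable* if it selects the candidate set of smaller volume, with a tie resolved in favor of $\mathcal D'$. Whether the stage is wide, and which outcome is favorable, are determined before the toss. The indicators of favorable tosses are thus independent fair bits. If there are fewer than $4E$ of them, we extend the sequence with further independent fair bits.

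By Lemma 3.6, each favorable toss ends an epoch. If $4E$ wide stages occur, then fewer than $E$ of the first $4E$ bits equal one. By Hoeffding's inequality, this has probability at most $e^{-E/2}\le e^{-30d}$.

Outside this event, (3.9) gives
$$\|u_{j+1}\|^2\le74E=222\,dJ\le\Lambda^2-2$$
after every regular stage. By induction all stages are regular, and $\|u_N\|^2\le222\,dJ$. Since $Mt_N\le1$, it follows from (3.4) that
$$\|\nabla\phi(x_N)\|\le\delta\sqrt{222\,dJ}+2\epsilon_g\le75J\sqrt d\,\epsilon_g.$$

It remains to count evaluations. The initial call to Locate is within the stated bound by Lemma 3.3. There are $2N(J+1)=O(\log(2d\kappa))$ further calls, and in each of them $L/\mu\le\kappa+2$.

For any outcome of the coins, (3.4) and (3.6) show that the first call in Algorithm 2.1 starts with gradient norm at most $\delta\sqrt{2N}+2\kappa\epsilon_g$. By (3.3), the other calls start with gradient norm at most $4\epsilon_g\sqrt J+2(\kappa+1)\epsilon_g$. Each of these calls therefore uses $O(d\log(2d\kappa))$ evaluations. ∎

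*Remark 2.* The analysis uses only the strong monotonicity and Lipschitz continuity of $\nabla\phi$. With minimizers replaced by zeros, it gives the same bound on the residual of any strongly monotone, Lipschitz continuous system of equations.

## 4. A Lower Bound for All Methods

We now show that the factor $\sqrt d$ in (3.8) is not an artifact of the algorithm.

The hard function has a smoothed kink in each coordinate. The position of a kink is specified by $n$ random digits, which are redrawn whenever an earlier coordinate moves appreciably. The error conceals digit $k$ unless the evaluation point already matches $k-1$ digits in a later coordinate. This requires falsifying only $n$ components of the gradient, yet it doubles the cost of each successive digit. Bounding the probability of guessing unread random data is a standard technique for randomized lower bounds; see, for example, [22].

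Fix an integer $n$ with $2\le n\le d/2$, and let
$$b=120\,d^42^n,\qquad Q=b^{n+2},\qquad\sigma=b^{-n-1},\qquad\eta_k=3d\,b^{-k-1}. \tag{4.1}$$
For a vector $y$, we write $y_{<i}$ and $y_{\le i}$ for its first $i-1$ and its first $i$ components. The norm of an empty vector is zero.

### 4.1. The Objective Function

We first construct a smooth random field on $\mathbb R^r$, where $1\le r\le d-1$. For each $\nu=0,\dots,d-1$, consider the grid of open unit cubes with vertices in $\mathbb Z^r+(\nu/d)(1,\dots,1)$.

Let $\chi:\mathbb R\to[0,1]$ be a $C^2$ function that vanishes outside $(0,1)$, equals one on $[\frac1{2d},1-\frac1{2d}]$, and satisfies $|\chi'|\le4d$ and $|\chi''|\le24d^2$. The ramp $6s^5-15s^4+10s^3$ provides such a function. For a cube $P$ with lowest vertex $c$, let $\chi_P(v)=\prod_l\chi(v_l-c_l)$. Define
$$\theta(v)=\sum_PU_P\,\chi_P(v),$$
where the sum runs over the cubes of all $d$ grids, and the $U_P$ are independent and uniform on $[0,1]$. For $r=0$, we let $\theta$ be a single uniform variable.

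Each point lies in at most $d$ cubes. Therefore
$$0\le\theta\le d,\qquad\|\nabla\theta\|_1\le4d^3,\qquad\|\nabla^2\theta\|\le24d^4. \tag{4.2}$$
Two further properties will be needed.

- Points at $\ell_\infty$ distance at least one have no cube in common.
- At every point, some $\chi_P$ equals one. Indeed, each component of the point is at distance less than $1/(2d)$ from $\mathbb Z+\nu/d$ for at most one $\nu$, and there are more grids than components. It follows that $\theta(v)$ has a probability density bounded by one.

For $1\le i\le d$ and $1\le k\le n$, let $\theta_{i,k}$ be independent copies of this field on $\mathbb R^{i-1}$. Set $A_{i,k}=\sum_{q=1}^kb^{-q}\theta_{i,q}$. By (4.1) and (4.2),
$$0\le A_{i,k}\le\tfrac14,\quad\|\nabla A_{i,k}\|_1\le1,\quad\|\nabla^2A_{i,k}\|\le1,\quad|A_{i,n}-A_{i,k}|\le2d\,b^{-k-1}. \tag{4.3}$$

For a point $x$, we use the scaled coordinates $y_i=Q^{2i}x_i$ and $z_i=Q^iy_i=Q^{3i}x_i$, and the residuals
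$$w_{i,k}=z_i-A_{i,k}(Q^iy_{<i}).$$
Let $h(w)=\max_{|s|\le1}(sw-\sigma s^2/2)$ be the Huber function. Its derivative is $1/\sigma$-Lipschitz continuous, and it equals $\operatorname{sign}w$ when $|w|\ge\sigma$. The objective is
$$\phi(x)=\sum_{i=1}^dQ^{-3i}\Big[h(w_{i,n})+\tfrac12z_i^2\Big]. \tag{4.4}$$

**Lemma 4.1.** *Every realization of (4.4) satisfies Assumption 3.1 with $m=Q^3/2$ and $M=Q^{4d}$. Moreover,*
$$\Big|\frac{\partial\phi}{\partial x_l}(x)-h'(w_{l,n})-z_l\Big|\le2Q^{-2},\qquad l=1,\dots,d. \tag{4.5}$$

*Proof.* Regard $w_{i,n}$ as a function of $y$. Its Hessian involves only $y_{<i}$ and has norm at most $Q^{2i}$. Since $h$ is a maximum of affine functions with slopes in $[-1,1]$, the function
$$Q^{-3i}h(w_{i,n})+\tfrac12Q^{-i}\|y_{<i}\|^2$$
is convex. The quadratic terms in (4.4) equal $\frac12Q^{-l}y_l^2$, and $\sum_{i>l}Q^{-i}\le\frac12Q^{-l}$. Hence $\phi$ remains convex after subtracting
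$$\tfrac14\sum_lQ^{-l}y_l^2=\tfrac14\sum_lQ^{3l}x_l^2.$$
This gives the value of $m$.

Next, $\|\nabla_yw_{i,n}\|^2\le2Q^{2i}$. In the variables $y$, the gradient of $\phi$ is therefore Lipschitz continuous with constant at most
$$\sum_iQ^{-i}(2/\sigma+2)\le\frac8{Q\sigma}\le1.$$
Returning to the variables $x$ multiplies this constant by at most $Q^{4d}$.

Finally, term $l$ of (4.4) contributes $h'(w_{l,n})+z_l$ to $\partial\phi/\partial x_l$. Terms $i<l$ contribute nothing. By (4.3), a term $i>l$ contributes at most $Q^{-3i}Q^iQ^{2l}=Q^{-2(i-l)}$ in absolute value. Summing over $i>l$ proves (4.5). ∎

### 4.2. The Errors

We say that $x$ *passes test* $(i,k)$ if $|w_{i,k}|\le\eta_k$. If it fails this test, then (4.3) shows that $|w_{i,n}|>\sigma$ and
$$h'(w_{i,n})=\operatorname{sign}w_{i,n}=\operatorname{sign}w_{i,k}. \tag{4.6}$$

The observed gradient at $x$ is defined by the following *scan*.

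> Set a counter $\ell=1$. For $i=d,d-1,\dots,1$, as long as $\ell\le n$:
>
> - Perform the tests $(i,1),\dots,(i,\ell)$ in order, stopping at the first failure.
> - If all of them are passed, *mark* coordinate $i$ and increase $\ell$ by one.

At most $n$ coordinates are marked. We call $x$ *complete* if exactly $n$ are marked. Define
$$g_i(x)=\begin{cases}z_i&\text{if $i$ is marked},\\ z_i+h'(w_{i,n})&\text{otherwise},\end{cases}\qquad f(x)=\sum_{i=1}^dQ^{-3i}\Big[|z_i|+\tfrac12z_i^2\Big]. \tag{4.7}$$
For each realization, these are fixed functions of $x$, as required by (1.2). The function $f$ does not depend on the random fields.

**Lemma 4.2.** *The functions (4.7) satisfy Assumption 3.2 with $\epsilon_g=2\sqrt n$ and $\epsilon_f=\epsilon_g^2/m$. If $x$ is not complete, then*
$$\|\nabla\phi(x)\|\ge\tfrac15\,\epsilon_g\sqrt{d/n}.$$

*Proof.* Since $|h'|\le1$ and at most $n$ coordinates are marked, (4.5) gives
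$$\|g(x)-\nabla\phi(x)\|\le\sqrt n+2\sqrt d\,Q^{-2}\le2\sqrt n.$$
We also have $\big|h(w_{i,n})-|z_i|\big|\le\frac14+\frac\sigma2\le\frac12$. Hence $|f-\phi|\le Q^{-3}\le\epsilon_g^2/m$.

If $x$ is not complete, then at least $d/2$ coordinates fail a test. For such a coordinate $i$, (4.3) and (4.6) give $|h'(w_{i,n})+z_i|\ge3/4$. By (4.5), $|\partial\phi/\partial x_i|\ge0.7$. Thus $\|\nabla\phi(x)\|\ge0.7\sqrt{d/2}\ge\frac25\sqrt d$, which is the stated bound. ∎

### 4.3. The Cost of Finding a Complete Point

**Lemma 4.3.** *A deterministic method that evaluates (4.7) at fewer than $2^n$ points encounters a complete point with probability at most $1/10$.*

*Proof.* We follow the method until it stops or until the scan of its first complete point ends. We say that test $(i,k)$ *reads* the variables $U_P$ of the field $\theta_{i,k}$ whose cubes contain $Q^iy_{<i}$.

By (4.6), the answer at a point that is not complete is determined by that point and by the variables read during its scan. Consequently, the location and indices of the next test are always determined by the variables read so far. Conditionally on this history, the unread variables remain independent and uniform.

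Call a test $(i,k)$ performed at $y$ *fresh* if it has not been performed earlier at any point $\tilde y$ with $\|\tilde y_{<i}-y_{<i}\|_\infty<Q^{-i}$. A fresh test reads only unread variables, and the digits $q<k$ at the same point have already been read. The conditional density of $w_{i,k}$ is therefore at most $b^k$, and
$$\Pr\big(|w_{i,k}|\le2\eta_k\mid\text{history}\big)\le4\eta_kb^k=12d/b.$$
At most $2^nd^2$ tests are performed. Hence, with probability at least $9/10$,
$$\text{every fresh test }(i,k)\text{ has }|w_{i,k}|>2\eta_k. \tag{4.8}$$

We assume (4.8) for the rest of the proof. Denote the evaluation points, in the scaled coordinates, by $y^1,y^2,\dots$, and let $r_i=\frac12\sigma Q^{-i}$. Since $\sigma Q=b$,
$$2^nQ^{-j}+r_j\le r_{j-1}. \tag{4.9}$$

*Claim.* Suppose that the counter is at least $k$ when the scan of $y^s$ reaches coordinate $i$, where $i=0$ stands for the end of the scan. Then at least $2^{k-1}$ indices $s'\le s$ satisfy $\|y^{s'}_{\le i}-y^s_{\le i}\|_\infty\le r_i$.

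We prove the claim by induction on $k$. For $k=1$, the index $s$ itself suffices. Let $k\ge2$. The counter rose from $k-1$ to $k$ at some coordinate $j>i$, so $y^s$ passed the tests $(j,1),\dots,(j,k-1)$.

Fix $q\le k-1$. By (4.8), the test $(j,q)$ at $y^s$ was not fresh. It was therefore performed earlier, at a point within $Q^{-j}$ of $y^s$ in the first $j-1$ coordinates. We continue backward in this way until we reach a fresh test. This yields an index $s_q<s$ at which test $(j,q)$ was performed and for which
$$\|y^{s_q}_{<j}-y^s_{<j}\|_\infty\le2^nQ^{-j},\qquad|w_{j,q}(y^{s_q})|>2\eta_q. \tag{4.10}$$

The counter was at least $q$ when the scan of $y^{s_q}$ reached coordinate $j$. By the induction hypothesis, the set
$$S_q=\{s'\le s_q:\ \|y^{s'}_{\le j}-y^{s_q}_{\le j}\|_\infty\le r_j\}$$
has at least $2^{q-1}$ elements.

These sets are pairwise disjoint. To see this, let $q<q'\le k-1$. The point $y^{s_{q'}}$ passed test $(j,q)$, because its scan went on to test $(j,q')$. By (4.10), the values of $w_{j,q}$ at $y^{s_q}$ and $y^{s_{q'}}$ differ by more than $\eta_q\ge3\sigma$. By (4.3), $w_{j,q}$ is $2Q^j$-Lipschitz continuous with respect to the $\ell_\infty$ norm of $y_{\le j}$. Hence
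$$\|y^{s_q}_{\le j}-y^{s_{q'}}_{\le j}\|_\infty>\tfrac32\sigma Q^{-j}>2r_j,$$
and so $S_q\cap S_{q'}=\emptyset$.

By (4.9) and (4.10), every $s'\in S_q$ satisfies $\|y^{s'}_{\le i}-y^s_{\le i}\|_\infty\le r_{j-1}\le r_i$. The index $s$ belongs to none of the sets $S_q$. Counting it as well, we obtain at least
$$1+\sum_{q=1}^{k-1}2^{q-1}=2^{k-1}$$
indices, which proves the claim.

At a complete point, the counter ends at $n+1$. The claim with $i=0$ would then require at least $2^n$ evaluations, a contradiction. ∎

Combining the three lemmas gives the lower bound.

**Theorem 4.4.** *Let $n$ be an integer with $2\le n\le d/2$, and suppose that*
$$\frac Mm\ge\big(120\,d^42^n\big)^{4d(n+2)},\qquad\epsilon_g>0,\qquad\epsilon_f\ge\frac{\epsilon_g^2}m. \tag{4.11}$$
*Consider any deterministic or randomized method that starts from $\bar x$ and uses at most $2^{n-1}$ evaluations. There are functions $\phi,f,g$ satisfying Assumptions 3.1 and 3.2, with $\|g(\bar x)\|\le\sqrt d\,\epsilon_g$, for which the output $\hat x$ satisfies*
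$$\|\nabla\phi(\hat x)\|\ge\tfrac15\,\epsilon_g\sqrt{d/n}$$
*with probability at least $9/10$.*

*Proof.* A transformation $\phi(x)\mapsto\alpha\phi(\beta(x-\bar x))$, with $\alpha,\beta>0$, can give $m$ and $\epsilon_g$ any prescribed values. It preserves $M/m$ and $m\epsilon_f/\epsilon_g^2$. We may therefore assume that $\bar x=0$, $m=Q^3/2$ and $\epsilon_g=2\sqrt n$.

By (4.11) and Lemmas 4.1 and 4.2, every realization of (4.4) and (4.7) satisfies the two assumptions. Also, $\|g(0)\|\le\sqrt d$.

Fix the random bits of the method and treat its output as one more evaluation. The total is at most $2^{n-1}+1<2^n$. By Lemmas 4.2 and 4.3, the stated inequality holds with probability at least $9/10$ over the fields. Averaging over the random bits shows that, for some fixed realization of the fields, it holds with probability at least $9/10$ over those bits. ∎

**Corollary 4.5.** *Consider problems satisfying Assumptions 3.1 and 3.2 with $\epsilon_f\ge\epsilon_g^2/m$.*

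*(a) For every polynomial method there is a constant $c>0$ such that, for all sufficiently large $d$, some problem with $\log\kappa=O(d\log^2d)$ forces*
$$\|\nabla\phi(\hat x)\|\ge c\,\epsilon_g\sqrt{d/\log d}$$
*with probability at least $9/10$.*

*(b) Let $C\ge1$ and $d\ge52C^2$. There is a value of $\kappa$ with $\log\kappa=O(d^3)$ for which any method that guarantees $\|\nabla\phi(\hat x)\|\le C\epsilon_g$ with probability at least $1/2$ needs more than $2^{\lfloor d/(26C^2)\rfloor-1}$ evaluations in the worst case.*

*Proof.* Take $\kappa$ equal to the bound in (4.11), so that $\log\kappa=O(dn(n+\log d))=O(d^3)$.

On problems with this $\kappa$ and with $\|g(\bar x)\|\le\sqrt d\,\epsilon_g$, a polynomial method uses at most $d^{\,q}$ evaluations, where $q$ depends only on the method. Part (a) follows from Theorem 4.4 with $n=\lceil q\log_2d\rceil+2$.

For (b), take $n=\lfloor d/(26C^2)\rfloor$. Then $2\le n\le d/2$ and $\frac15\sqrt{d/n}>C$. ∎

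## 5. Final Remarks

Noise-tolerant methods are usually judged by their speed and by the size of the neighborhood that they reach. We have shown that, for smooth strongly convex functions with worst-case bounded errors, these two criteria cannot be optimized separately. A gradient norm of $4\epsilon_g$ is attainable at a cost proportional to $\kappa$. If the cost must be polynomial in $d$ and $\log\kappa$, and $\epsilon_f\ge\epsilon_g^2/m$, then the best guarantee valid for all condition numbers is $\epsilon_g\sqrt d$, up to logarithmic factors. The difficulty is specific to the gradient norm: by Lemma 3.3, the distance to the solution can be reduced to $2\epsilon_g/m$ at polynomial cost.

The lower bound uses very large condition numbers and carefully structured errors. It does not describe independent random noise, such as that used in the experiments of [18], nor problems with accurate function values. Algorithm 2.2 is designed to economize evaluations. Its constants are large, and we have not tested it numerically.

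Three questions remain open. The first is to close the gap of order $\log^{3/2}d$ between the two bounds. The second is whether a deterministic polynomial method can attain (3.8). The third is whether a quasi-Newton iteration with lengthening can replace the cutting-plane procedure while retaining a comparable guarantee.

## References

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: Even faster convex and nonconvex SGD*, in Advances in Neural Information Processing Systems, 2018.

[2] C. J. Argue, S. Bubeck, M. B. Cohen, A. Gupta, and Y. T. Lee, *A nearly-linear bound for chasing nested convex bodies*, in ACM-SIAM Symposium on Discrete Algorithms, 2019.

[3] A. Basu, P. Kerger, and M. Molinaro, *Tight lower bounds for binary first-order oracles for convex optimization*, arXiv:2511.02082, 2025.

[4] A. d'Aspremont, *Smooth optimization with approximate gradient*, SIAM Journal on Optimization, 19 (2008), pp. 1171–1183.

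[5] O. Devolder, F. Glineur, and Y. Nesterov, *First-order methods of smooth convex optimization with inexact oracle*, Mathematical Programming, 146 (2014), pp. 37–75.

[6] D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth, *The complexity of making the gradient small in stochastic convex optimization*, in Conference on Learning Theory, 2019.

[7] E. Gladin, A. Gasnikov, and P. Dvurechensky, *Accuracy certificates for convex minimization with inexact oracle*, Journal of Optimization Theory and Applications, 2025.

[8] B. Grünbaum, *Partitions of mass-distributions and of convex bodies by hyperplanes*, Pacific Journal of Mathematics, 10 (1960), pp. 1257–1261.

[9] C. E. Gutiérrez, *The Monge–Ampère Equation*, Birkhäuser, 2001.

[10] P. Kerger, M. Molinaro, H. Jiang, and A. Basu, *A universal transfer theorem for convex optimization algorithms using inexact first-order oracles*, in International Conference on Machine Learning, 2024.

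[11] G. Lan, Y. Ouyang, and Z. Zhang, *Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization*, arXiv:2310.12139, 2023.

[12] A. Liu, R. Paes Leme, and J. Schneider, *Optimal contextual pricing and extensions*, in ACM-SIAM Symposium on Discrete Algorithms, 2021.

[13] A. Nemirovski, S. Onn, and U. G. Rothblum, *Accuracy certificates for computational problems with convex structure*, Mathematics of Operations Research, 35 (2010), pp. 52–78.

[14] A. S. Nemirovski and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[15] A. Risteski and Y. Li, *Algorithms and matching lower bounds for approximately-convex optimization*, in Advances in Neural Information Processing Systems, 2016.

[16] R. T. Rockafellar, *Monotone operators and the proximal point algorithm*, SIAM Journal on Control and Optimization, 14 (1976), pp. 877–898.

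[17] N. Sangsiri and Y. Tao, *Distributed learning with adversarial gradient perturbations*, arXiv:2605.03313, 2026.

[18] H.-J. M. Shi, Y. Xie, R. Byrd, and J. Nocedal, *A noise-tolerant quasi-Newton algorithm for unconstrained optimization*, SIAM Journal on Optimization, 32 (2022), pp. 29–55; arXiv:2010.04352.

[19] Y. Singer and J. Vondrák, *Information-theoretic lower bounds for convex optimization with erroneous oracles*, in Advances in Neural Information Processing Systems, 2015.

[20] A. Vasin and A. Gasnikov, *Applying potential theory to lower bounds for gradient methods with a relative error oracle*, arXiv:2611.38643, 2026.

[21] A. Vasin, V. Krivchenko, D. Kovalev, F. Stonyakin, N. Tupitsa, P. Dvurechensky, M. Alkousa, N. Kornilov, and A. Gasnikov, *On solving minimization and min-max problems by first-order methods with relative error in gradients*, arXiv:2503.06628, 2025.

[22] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, in Advances in Neural Information Processing Systems, 2016.

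[23] Y. Xie, R. H. Byrd, and J. Nocedal, *Analysis of the BFGS method with errors*, SIAM Journal on Optimization, 30 (2020), pp. 182–209.
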